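# When Is a Fine Iteration Needed? A Phase Transition for Multilevel Gradient-Regularized Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Newton methods leave a coarse level when the restricted gradient becomes small relative to the full gradient. We ask whether this happens only after the level has been exhausted. We answer the question for Gaussian restriction operators that are drawn once and never changed, for every convex objective with Lipschitz Hessian and every starting point. Below a critical dimension, the coarse space contains no point that attains a given target value. Slightly above it, the two-level gradient-regularized Newton method comes within $\eta$ of that value in $\widetilde{\mathcal O}(\eta^{-1/2})$ iterations, none of them fine. The admissible values of the level-selection parameter do not depend on a condition number. We also bound the critical dimension, with sharp leading constant one, by the largest pointwise effective dimension of the Hessian. Finally, a row-nested method finds a suitable dimension automatically, up to a logarithmic factor.

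**Key words.** multilevel optimization, regularized Newton methods, row-nested restriction operators, Gaussian width, effective dimension

**MSC codes.** 90C25, 90C06, 65K05, 60D05

## 1. Introduction

Newton's method, regularized by the square root of the gradient norm, minimizes convex functions with Lipschitz Hessians at the global rate $\mathcal O(k^{-2})$ [6, 17]. Multilevel versions save work by solving the Newton system in the range of $P=R^\top$, where $R\in\mathbb R^{d\times n}$ is a restriction operator. Following Gratton, Sartenaer, and Toint [10], they take such a coarse step when
$$
\|R\nabla f(x_k)\|\ge\sigma\|\nabla f(x_k)\|,\qquad \|R\nabla f(x_k)\|\ge\varepsilon, \tag{1.1}
$$
and move to a larger space otherwise. Tsipinakis and Voigt [21] recently proved that this rule preserves the $\mathcal O(k^{-2})$ rate, both for two levels and for row-nested hierarchies.

That rate counts coarse and fine iterations alike, and it would hold even if every iteration were fine. Any saving depends on how long (1.1) remains true. The best one can hope for is that the test fails only when the coarse space has nothing more to offer. *Does the test have this property?*

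For a deterministic operator it does not. Take $f(a,b)=\frac12(\theta a+b)^2+\frac12b^2$ with $0<\theta\le\sigma$, $R=(1\ \ 0)$, and $x_0=(1,0)$. The minimizer lies in $x_0+\operatorname{range}P$. Yet $\nabla f(x_0)=(\theta^2,\theta)$, so the very first iteration is fine. For a related test in adaptive Galerkin methods, the classical optimality theory avoids such examples by requiring $\sigma$ to be smaller than the inverse square root of the condition number [7]. General convex problems have no finite condition number.

**Contributions.** We show that one random draw of $R$ removes the obstruction. Each triple of objective, starting point, and target value has a critical dimension $w^2$ (Definition 1.2).

1. *Two levels.* Up to deviation terms, the two-level method of [21] reaches the target, within any prescribed tolerance, without a fine iteration if
$$d^{1/4}\ge (w^2)^{1/4}+(\sigma^2n)^{1/4}.$$
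It cannot attain the target without one if $d<\max\{w^2,\sigma^2n\}$ (Theorem 2.7). The two thresholds differ by a factor of at most 16, and they agree asymptotically when either term dominates.

2. *The critical dimension.* Let $d_\mu$ be the supremum over $x$ of $\operatorname{tr}[\nabla^2f(x)(\nabla^2f(x)+\mu I)^{-1}]$. For the target value $\min_x\{f(x)+\frac\mu2\|x-x_0\|^2\}$ we prove that $w\le\sqrt{d_\mu}+4$ (Theorem 3.1). The bound is attained up to an additive constant. The dominant eigenspaces of the Hessian may vary from point to point.

3. *Several levels.* With row-nested operators, a method that only moves up the hierarchy needs no knowledge of $w$. The largest dimension it uses is optimal for the given instance, up to a logarithmic factor and an additive term of order $\sigma^2n$ (Theorem 4.1).

The iteration bounds require neither bounded sublevel sets nor a bound on the Hessian, and they allow $\varepsilon=0$. In exchange, the methods must overestimate the Lipschitz constant by the square root of a logarithm. This multiplies the iteration bound by the fourth root of that logarithm.

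### 1.1. Related work

The closest works are [20, 21]. Tsipinakis and Parpas [20] impose the first inequality of (1.1) at the trial point as well. They also obtain coarse-only runs for suitable random operators and specific problem structures. Other subspace Newton methods change the subspace during the run, either randomly, with savings for functions of low rank [4], or through a Krylov construction [12]. The adaptive Newton sketch [14] has sketch sizes governed by a pointwise effective dimension, but it draws fresh sketches and steps in the full space. In our setting every iterate depends on the same operator, so arguments based on independence are not available.

Whether a random subspace meets a convex set is a classical question [1, 9]. It has been applied to sublevel sets in [3, 15], and Theorem 2.7(b) is a known fact of this kind. What is new in Theorem 2.7 is that the test (1.1), evaluated along the Newton iterates, detects the same transition.

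For quadratics, random projection is known to act like ridge regularization at the matching effective dimension [5, 16]. For regularized objectives of the form $h(Ax)$, bounds in terms of the spectrum of $A$ are given in [13]. To our knowledge, no bound for a single random subspace in terms of pointwise Hessian spectra was known for general convex functions. Relations between proximal maps and Gaussian widths appear, for a different purpose, in [18].

### 1.2. Main assumptions and notation

**Assumption 1.1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, bounded below, and twice differentiable. Its Hessian is $L$-Lipschitz for some $L>0$.

This assumption is in force throughout. Fix $x_0\in\mathbb R^n$ and a target value $\bar f<f(x_0)$ for which $\mathcal K:=\{x:f(x)\le\bar f\}$ is nonempty. Write $\nabla f_k:=\nabla f(x_k)$ and $\Delta_k:=f(x_k)-\bar f$. Fix a tolerance $\eta\in(0,\Delta_0)$ and set
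$$
\chi:=\max\Big\{1,\sqrt{\ln(\Delta_0/\eta)}\Big\}.
$$
Let $\bar x$ be the projection of $x_0$ onto $\mathcal K$, let $D_0:=\|x_0-\bar x\|$, and let $v:=(x_0-\bar x)/D_0$. The projection inequality gives
$$
\langle v,x-x_0\rangle\le-D_0\qquad\text{for all }x\in\mathcal K. \tag{1.2}
$$
The Gaussian width of a compact set $U\subset\mathbb R^n$ is $\mathsf w(U):=\mathbb E\max_{u\in U}\langle u,\xi\rangle$, where $\xi\sim N(0,I_n)$.

**Definition 1.2 (critical dimension).** Let
$$
\mathcal N:=\{u:\langle u,x-x_0\rangle\le0\ \text{ for all }x\in\mathcal K\},\qquad w:=\mathsf w(\{u\in\mathcal N:\|u\|\le1\}).
$$
We call $w^2$ the *critical dimension* of $(f,x_0,\bar f)$.

The set $\mathcal N$ is a closed convex cone that contains $v$. A *Gaussian restriction operator* is a matrix $R=G/\sqrt n$, where $G\in\mathbb R^{d\times n}$, $d<n$, has independent standard normal entries. All other data are fixed before $G$ is drawn.

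**Organization.** Section 2 proves the phase transition for two levels. Section 3 estimates the critical dimension, Section 4 treats row-nested hierarchies, and Section 5 concludes. Standard facts are collected in Appendix A.

## 2. The two-level method with a Gaussian restriction operator

Let $\omega:=\|R\|$ and $\beta\ge1$. When $g_k:=R\nabla f_k\neq0$, the *coarse step* from $x_k$ is
$$
x_{k+1}=x_k+Ps_k,\qquad s_k:=-\big(R\nabla^2f(x_k)P+\alpha_kI\big)^{-1}g_k,\qquad \alpha_k:=\sqrt{\tfrac12\beta\omega^3L\|g_k\|}. \tag{2.1}
$$
The *fine step* is (2.1) with $R=I_n$.

**Algorithm 1 (two-level regularized Newton, TLRN [21]).** The input is $x_0$, $R$, $\sigma\in(0,1)$, $\varepsilon\ge0$, and $\beta\ge1$. For $k=0,1,\dots$:

1. Stop if $\nabla f_k=0$.
2. Take a coarse step if (1.1) holds, and a fine step otherwise.

This is the method of [21], run with the valid Lipschitz constant $\beta L$. We will require $\beta\ge2\chi$. For example, $\beta=9$ covers $\Delta_0/\eta\le10^8$.

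For a coarse step, write $g_k^+:=R\nabla f_{k+1}$ and $\delta_k:=f(x_k)-f(x_{k+1})$. The following estimates are essentially those of [17, 20]. A proof is given in Appendix A.

**Lemma 2.1.** *Every coarse step satisfies*
$$
\|g_k^++\alpha_ks_k\|\le\frac{\alpha_k\|s_k\|}{\beta},\qquad \delta_k\ge\frac{\alpha_k\|s_k\|^2}{2}\ge\frac{\|g_k^+\|^2}{8\alpha_k}.
$$

### 2.1. Geometry of the level-selection test

The gradients along the run depend on $R$. We handle this by showing that any gradient direction that violates the test lies in one of the sets
$$
T_c:=\{u:\|u\|=1,\ u+cv\in\mathcal N\},\qquad c\ge0,
$$
which do not depend on $R$. They are compact, and $T_0\subseteq T_c$ because $v\in\mathcal N$.

**Lemma 2.2.** *We have $\mathsf w(T_c)\le(1+c)w$ and $\mathsf w(T_0)\ge w-\frac12$.*

*Proof.* The translate $T_c+cv$ has the same width as $T_c$ and lies in $\{u\in\mathcal N:\|u\|\le1+c\}$. This gives the first bound. For the second, let $X:=\max_{u\in T_0}\langle u,\xi\rangle$. Then $X\ge\langle v,\xi\rangle$, and therefore
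$$
w=\mathbb E\max\{X,0\}\le\mathbb EX+\mathbb E\max\{-\langle v,\xi\rangle,0\}=\mathsf w(T_0)+(2\pi)^{-1/2}.\qquad\square
$$

**Lemma 2.3.** *Suppose that $\|Ru\|\ge\sigma$ for all $u\in T_c$. Let $x=x_0+Py$ satisfy $f(x)>\bar f$ and $\|y\|\le cD_0/\sigma$. Then $\|R\nabla f(x)\|\ge\sigma\|\nabla f(x)\|$.*

*Proof.* Since $x$ is not a minimizer, $u:=\nabla f(x)/\|\nabla f(x)\|$ is defined. Suppose that $\|Ru\|<\sigma$. For $x'\in\mathcal K$, convexity gives $\langle u,x'-x\rangle\le0$, so
$$
\langle u,x'-x_0\rangle\le\langle u,x-x_0\rangle=\langle Ru,y\rangle\le cD_0 .
$$
Adding $c$ times (1.2) shows that $u+cv\in\mathcal N$. Hence $u\in T_c$, a contradiction. $\square$

It remains to keep the coarse coordinates $y$ of the iterates small. The first step is to find a point of $\mathcal K$ with small coarse coordinates.

**Lemma 2.4.** *Suppose that $\|Ru\|\ge\kappa>0$ for all $u\in T_0$. Then there is a vector $z$ with $\|z\|\le D_0/\kappa$ and $x_0+Pz\in\mathcal K$.*

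*Proof.* Otherwise the compact convex set $\{x_0+Pz:\|z\|\le D_0/\kappa\}$ can be strictly separated from $\mathcal K$. Thus some unit vector $u$ satisfies
$$
\sup_{x\in\mathcal K}\langle u,x-x_0\rangle<-\frac{D_0}{\kappa}\|Ru\| .
$$
In particular $u\in T_0$, so the right-hand side is at most $-D_0$. The left-hand side is at least $\langle u,\bar x-x_0\rangle\ge-D_0$, a contradiction. $\square$

### 2.2. Convergence analysis

We state the next two lemmas in a form that also covers Section 4. A *chain* is a sequence $x_0,\dots,x_N$ with $\Delta_N>\eta$ in which $x_{k+1}$ is the coarse step from $x_k$ for an operator $R^{(k)}$. Each $R^{(k)}$ must consist of the leading rows of $R^{(k+1)}$, possibly all of them. Both $g_k$ and $g_k^+$ refer to $R^{(k)}$.

We pad coarse vectors with zeros and set $y_0:=0$ and $y_{k+1}:=y_k+s_k$. With $P^{(k)}:=(R^{(k)})^\top$, the nesting of the rows gives
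$$
x_k-x_0=P^{(k)}y_k,\qquad x_{k+1}-x_0=P^{(k)}y_{k+1}. \tag{2.2}
$$

By Lemma 2.1, a coarse step is a proximal step with relative error $1/\beta$, in the sense of [19]. The following lemma shows that such errors accumulate slowly. Similar square-root logarithms occur in path-length bounds for gradient descent [11].

**Lemma 2.5.** *Let $\beta\ge2\chi$. Consider a chain and an index $m\le N$. Suppose that a vector $z$ and a number $a\ge0$ satisfy*
$$
\langle g_k^+,y_{k+1}-z\rangle\ge\Delta_{k+1}-a\|g_k^+\|,\qquad m\le k<N. \tag{2.3}
$$
*Then $\|y_k-z\|\le2\|y_m-z\|+3\chi a$ for $m\le k\le N$.*

*Proof.* Put $\rho_k:=\|y_k-z\|$, $\rho:=\max_{m\le k\le N}\rho_k$, and $b:=a+(a+\rho)/\beta$. By Lemma 2.1, the vector $e_k:=g_k^++\alpha_ks_k$ has norm at most $\alpha_k\|s_k\|/\beta$, and $\|g_k^+\|\le(1+1/\beta)\alpha_k\|s_k\|$. Hence (2.3) gives
$$
\rho_{k+1}^2-\rho_k^2=\frac2{\alpha_k}\langle e_k-g_k^+,y_{k+1}-z\rangle-\|s_k\|^2\le2b\|s_k\|-\frac{2\Delta_{k+1}}{\alpha_k}-\|s_k\|^2 .
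$$
Lemma 2.1 also gives $2/\alpha_k\ge\|s_k\|^2/\delta_k$. Since $\Delta_{k+1}>0$ and $\Delta_{k+1}+\delta_k=\Delta_k$, we obtain
$$
\rho_{k+1}^2-\rho_k^2\le2b\|s_k\|-\frac{\Delta_k}{\delta_k}\|s_k\|^2\le b^2\frac{\delta_k}{\Delta_k}\le b^2\ln\frac{\Delta_k}{\Delta_{k+1}} .
$$
Summation yields $\rho^2\le\rho_m^2+b^2\chi^2$. Thus $\rho\le\rho_m+\chi a+(a+\rho)/2$, that is, $\rho\le2\rho_m+(2\chi+1)a$. The claim follows from $\chi\ge1$. $\square$

To count iterations we use a telescoping argument from [6].

**Lemma 2.6.** *Consider a chain whose operators have norm at most $\omega$. Suppose that $g_k^+\ne0$ and $\Delta_k\le\rho\|g_k\|$ for all $k<N$. Then*
$$
N\le\sqrt{\frac{128\,\beta L(\omega\rho)^3}{\eta}}+2\sum_{k<N}\ln\frac{\|g_k\|}{\|g_k^+\|}.
$$

*Proof.* Put $q_k:=\|g_k^+\|/\|g_k\|$. Lemma 2.1 gives $\delta_k\ge q_k^2\|g_k\|^{3/2}/\sqrt{32\beta\omega^3L}$. Therefore
$$
\Delta_{k+1}^{-1/2}-\Delta_k^{-1/2}\ge\frac{\delta_k}{2\Delta_k^{3/2}}\ge\frac{q_k^2}{\sqrt{128\beta L(\omega\rho)^3}}\ge\frac{1+2\ln q_k}{\sqrt{128\beta L(\omega\rho)^3}} .
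$$
Sum over $k<N$ and use $\Delta_N>\eta$. $\square$

**Theorem 2.7.** *Run Algorithm 1 with a Gaussian restriction operator with $d$ rows. Let $t>0$ and $\nu:=\sigma\sqrt n$.*

*(a) Suppose that $\beta\ge2\chi$, that $\varepsilon\le\sigma\eta/(2D_0)$, and that*
$$
\sqrt d\ge\big(\sqrt w+\sqrt\nu\big)^2+t+1. \tag{2.4}
$$
*Put $\kappa:=(\sqrt d-w-t-1)/\sqrt n$, so that $\kappa\ge\sigma$. With probability at least $1-2e^{-t^2/2}$ there is an index*
$$
k\le1+32\sqrt{\frac{\beta L}{\eta}\Big(\frac{\omega D_0}{\kappa}\Big)^3}+2\ln\frac{2\omega D_0\|\nabla f_0\|}{\kappa\eta} \tag{2.5}
$$
*such that $f(x_k)\le\bar f+\eta$ and the iterations $0,\dots,k-1$ are all coarse.*

*(b) If $\sqrt d\le w-t-1$, then with probability at least $1-e^{-t^2/2}$ the set $x_0+\operatorname{range}P$ does not meet $\mathcal K$. In that case no sequence of coarse corrections attains the value $\bar f$.*

*(c) If $\sqrt d\le\nu-t$, then with probability at least $1-e^{-t^2/2}$ the first iteration is fine.*

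*Proof.* (a) Put $\Gamma:=\kappa\sqrt n$ and $c:=3\sigma/\kappa=3\nu/\Gamma$. Condition (2.4) says that $\Gamma-\nu\ge2\sqrt{\nu w}$. Hence $\Gamma(\Gamma-\nu)\ge4\nu w$, and so $\Gamma-cw\ge\nu$. Apply Gordon's bound (A.1) to $T_0$ and to $T_c$, and use Lemma 2.2. With probability at least $1-2e^{-t^2/2}$,
$$
\min_{u\in T_0}\|Ru\|\ge\kappa,\qquad\min_{u\in T_c}\|Ru\|\ge\frac{\Gamma-cw}{\sqrt n}\ge\sigma .
$$
We work on this event and take $z$ from Lemma 2.4.

Suppose that the iterations $0,\dots,N-1$ are coarse and that $\Delta_N>\eta$. This holds for $N=0$. By convexity,
$$
\langle R\nabla f_k,y_k-z\rangle=\langle\nabla f_k,x_k-(x_0+Pz)\rangle\ge\Delta_k,\qquad k\le N. \tag{2.6}
$$
Thus Lemma 2.5 applies with $a=0$ and $m=0$. For $k\le N$ it gives
$$
\|y_k-z\|\le\rho:=\frac{2D_0}{\kappa},\qquad\|y_k\|\le\frac{3D_0}{\kappa}=\frac{cD_0}{\sigma}.
$$
By Lemma 2.3, the first inequality of (1.1) holds at $x_N$. By (2.6), $\|R\nabla f_N\|>\eta/\rho\ge\varepsilon$, so the second holds too. Hence iteration $N$ is coarse. By induction, every iteration $N$ with $\Delta_N>\eta$ is coarse.

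For any such $N$, (2.6) shows that Lemma 2.6 applies with this $\rho$. Since $g_k^+=g_{k+1}$, the sum in that lemma equals $\ln(\|g_0\|/\|g_N\|)$, which is at most $\ln(\omega\rho\|\nabla f_0\|/\eta)$. This proves (2.5).

(b) Apply (A.2) to $T_0$ and use Lemma 2.2. With the stated probability, every $y\ne0$ admits a vector $u\in T_0$ with $\langle u,Py\rangle>0$. Then $x_0+Py\notin\mathcal K$ by the definition of $\mathcal N$. Also $x_0\notin\mathcal K$.

(c) The vector $G\nabla f_0/\|\nabla f_0\|$ is standard normal in $\mathbb R^d$. With the stated probability its norm is less than $\sqrt d+t\le\sigma\sqrt n$, so (1.1) fails. $\square$

Suppose that $w\to\infty$ and $\sigma^2n=o(w^2)$. Theorem 2.7 then places the transition at $d=(1+o(1))w^2$. To leading order, the test accepts the coarse space exactly when that space can deliver the target. Condition (2.4) does not involve $\eta$, so a smaller tolerance does not require a larger coarse space.

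## 3. The critical dimension and the effective dimension

We now bound $w$ through the curvature of $f$. For $\mu>0$, define the Moreau envelope and the largest pointwise effective dimension by
$$
f_\mu(x):=\min_{x'}\Big\{f(x')+\frac\mu2\|x'-x\|^2\Big\},\qquad d_\mu:=\sup_{x\in\mathbb R^n}\operatorname{tr}\big[\nabla^2f(x)(\nabla^2f(x)+\mu I)^{-1}\big].
$$

**Theorem 3.1.** *If $\bar f\ge f_\mu(x_0)$, then*
$$
w\le\sqrt{d_\mu}+4 .
$$
*Consequently, a Gaussian restriction operator with $\sqrt d>\sqrt{d_\mu}+t+5$ satisfies*
$$
\inf_y f(x_0+Py)\le f_\mu(x_0)
$$
*with probability at least $1-e^{-t^2/2}$.*

*Proof.* We perturb $x_0$ by Gaussian noise and apply the proximal map. For a suitable noise level, the result lies in $\mathcal K$ with probability at least $\frac12$, and the length of the proximal step then bounds $w$.

*Step 1: smoothing.* Let $p(x)$ be the minimizer in the definition of $f_\mu(x)$. The map $p$ is the inverse of $x\mapsto x+\nabla f(x)/\mu$, so it is continuously differentiable. With $A:=\nabla^2f(p(x))$,
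$$
p'(x)=\mu(A+\mu I)^{-1},\qquad\nabla f_\mu(x)=\mu(x-p(x))=\nabla f(p(x)),\qquad\nabla^2f_\mu(x)=\mu A(A+\mu I)^{-1}.
$$
Thus $p$ and $x\mapsto x-p(x)$ are 1-Lipschitz, and $\operatorname{tr}\nabla^2f_\mu\le\mu d_\mu$.

For $\tau>0$ let $x^\tau:=x_0+\tau\xi$. Gaussian integration by parts gives
$$
\frac{\mathrm d}{\mathrm d\tau}\mathbb Ef_\mu(x^\tau)=\tau\,\mathbb E\operatorname{tr}\nabla^2f_\mu(x^\tau)\le\tau\mu d_\mu .
$$
Hence $\mathbb Ef_\mu(x^\tau)\le\bar f+\mu\tau^2d_\mu/2$. Define
$$
Y:=\frac{2\big(f(p(x^\tau))-\bar f\big)}{\mu\tau^2},\qquad Z:=\frac{\|x^\tau-p(x^\tau)\|}{\tau}.
$$
Since $f_\mu(x^\tau)-\bar f=\frac12\mu\tau^2(Y+Z^2)$, we have
$$
\mathbb EY+\mathbb EZ^2\le d_\mu . \tag{3.1}
$$

*Step 2: choice of the noise level.* The function $\tau\mapsto\mathbb EZ^2$ is continuous. We have $p(x_0)\neq x_0$, because $f(p(x_0))\le\bar f<f(x_0)$. Hence $\mathbb EZ^2\to\infty$ as $\tau\to0$. Since $f$ is bounded below, (3.1) gives $\limsup_{\tau\to\infty}\mathbb EZ^2\le d_\mu$. We may therefore fix $\tau$ such that
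$$
\mathbb EZ^2=r^2,\qquad r:=\sqrt{d_\mu}+2 .
$$

By (3.1), $\mathbb EY\le d_\mu-r^2\le-2r$. Moreover,
$$
\|\nabla_\xi Y\|=\frac2{\mu\tau}\big\|p'(x^\tau)\nabla f(p(x^\tau))\big\|\le2Z .
$$
The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le4r^2$. By Cantelli's inequality, $\mathbb P(Y\le0)\ge\frac12$.

*Step 3: the width.* Let $X:=\max\{\langle u,\xi\rangle:u\in\mathcal N,\ \|u\|\le1\}$, so that $\mathbb EX=w$. If $Y\le0$, then $p(x^\tau)\in\mathcal K$. In that case every $u\in\mathcal N$ with $\|u\|\le1$ satisfies
$$
\tau\langle u,\xi\rangle=\langle u,x^\tau-p(x^\tau)\rangle+\langle u,p(x^\tau)-x_0\rangle\le\tau Z .
$$
Thus $\mathbb P(X-Z\le0)\ge\frac12$. Both $X$ and $Z$ are 1-Lipschitz in $\xi$, so $\operatorname{Var}(X-Z)\le4$. If $\mathbb E(X-Z)$ exceeded 2, Cantelli's inequality would give $\mathbb P(X-Z\le0)<\frac12$. Therefore $w\le\mathbb EZ+2\le r+2$.

The last assertion is trivial if $\nabla f_0=0$. Otherwise take $\bar f=f_\mu(x_0)<f(x_0)$, and combine (A.1) for $T_0$ with Lemmas 2.2 and 2.4. $\square$

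**Remark 3.2 (sharpness).** Let $f(x)=\frac H2\|\Pi x\|^2$, where $\Pi$ is an orthogonal projector of rank $m\ge2$. Let $x_0$ be a unit vector in its range, and let $\bar f=f_\mu(x_0)$. With $\theta^2:=\mu/(H+\mu)$, we have $\mathcal K=\{x:\|\Pi x\|\le\theta\}$ and $d_\mu=(1-\theta^2)m$. For every unit vector $u\perp x_0$ in the range of $\Pi$, the unit vector $\theta x_0+\sqrt{1-\theta^2}\,u$ lies in $\mathcal N$. Hence
$$
w^2\ge(1-\theta^2)(m-2)\ge d_\mu-2 .
$$
So Theorem 3.1 is attained, up to an additive constant, for every $H$ and $\mu$.

Theorems 2.7 and 3.1 together give a condition that involves only the Hessian.

**Corollary 3.3.** *Let $x^*$ be a minimizer, $f^*:=f(x^*)$, and $D_*:=\|x_0-x^*\|$. Take $\bar f=f^*+\eta$, $\mu=2\eta/D_*^2$, $\beta\ge2\chi$, and $\varepsilon\le\sigma\eta/(2D_*)$. Let $R$ be a Gaussian restriction operator with*
$$
\sqrt d\ge2\big(\sqrt{d_\mu}+\sigma\sqrt n+t+5\big).
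$$
*With probability at least $1-3e^{-t^2/2}$, Algorithm 1 reaches $f(x_k)-f^*\le2\eta$ without a fine iteration, and*
$$
k=\mathcal O\left(\Big(\frac nd\Big)^{3/4}\sqrt{\frac{\beta LD_*^3}{\eta}}+\ln\frac{nD_*\|\nabla f_0\|}{d\,\eta}\right)
$$
*with an absolute constant.*

*Proof.* We have $f_\mu(x_0)\le f^*+\mu D_*^2/2=\bar f$, so $w\le\sqrt{d_\mu}+4$. Hence $\sqrt d\ge2(w+\nu+t+1)$. This implies (2.4) and $\kappa\ge\frac12\sqrt{d/n}$. Since $t\le\sqrt d\le\sqrt n$, (A.3) gives $\omega\le3$ outside an event of probability $e^{-t^2/2}$. Now use (2.5) and $D_0\le D_*$. $\square$

**Remark 3.4 (pointwise versus uniform curvature bounds).** Consider the log-sum-exp objective $f(x)=\gamma\ln\sum_j\exp((a_j^\top x-b_j)/\gamma)$ used in [21]. Its Hessian is $1/\gamma$ times a covariance matrix of the vectors $a_j$. Hence $d_\mu\le\max_j\|a_j\|^2/(\gamma\mu)$, whatever the numbers of variables and data points.

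A fixed matrix bound on the Hessian cannot give this. Let $n$ be even, $\gamma=1$, and $b_j=0$, and let the $a_j$ be the $2n$ signed standard basis vectors $\pm\mathrm e_i$. Then $d_\mu\le1/\mu$. Along the rays spanned by $\mathrm e_{2i-1}\mp\mathrm e_{2i}$, the Hessian tends to $\frac12uu^\top$ with $u=(\mathrm e_{2i-1}\pm\mathrm e_{2i})/\sqrt2$. These vectors $u$ form an orthonormal basis. Since $B\mapsto B(B+\mu I)^{-1}$ is operator monotone, every matrix $B$ that dominates all the Hessians has effective dimension at least $n/(1+2\mu)$.

## 4. The multilevel method with row-nested Gaussian operators

The critical dimension is usually unknown, and a hierarchy lets the test search for it. Let $G$ be an $n\times n$ standard Gaussian matrix. For $n_1<\dots<n_\ell<n$, let $R_i$ consist of the first $n_i$ rows of $G/\sqrt n$, and let $P_i:=R_i^\top$. This family is row-nested in the sense of [21]. We call level $i$ *eligible at* $x$ if $\|R_i\nabla f(x)\|\ge\sigma\|\nabla f(x)\|$.

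The multilevel method of [21] always selects the lowest eligible level. Theorem 2.7(a) therefore applies to it unchanged when $d=n_1$ satisfies (2.4). In general, however, that method can return to a lower level, and then (2.2) fails. We study a variant that never returns.

**Algorithm 2 (ascending multilevel regularized Newton).** The input is $x_0$, $R_1,\dots,R_\ell$, $\sigma\in(0,1)$, and $\beta\ge1$. Set $i=1$ and $k=0$. While $i\le\ell$ and $\nabla f_k\ne0$:

1. If level $i$ is not eligible at $x_k$, increase $i$ by one and return to the start of the loop.
2. Compute the coarse step $x^+$ from $x_k$ with the operator $R_i$.
3. If level $i$ is eligible at $x^+$, set $x_{k+1}:=x^+$ and increase $k$ by one. Otherwise keep $x_k$ and increase $i$ by one.

If $i$ exceeds $\ell$, continue with fine steps.

Step 3 is the look-ahead test of [20]. Here it discards at most one step per level in the whole run. For an accepted step, the gradient at $x^+$ is needed in any case.

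**Theorem 4.1.** *Let $\beta\ge2\chi$ and $t>0$. Suppose that some level satisfies*
$$
\sqrt{n_j}\ge10\chi w+\sigma\sqrt n+t+1 .
$$
*Let $j$ be the first such level, and put $\zeta:=\|R_j\|$. With probability at least $1-e^{-t^2/2}$, Algorithm 2 computes a point $x^+$ with $f(x^+)\le\bar f+\eta$ before it moves above level $j$. The number of coarse steps up to that point, accepted or not, is at most*
$$
91\sqrt{\frac{\beta L}{\eta}\Big(\frac{\chi\zeta D_0}{\sigma}\Big)^3}+2\ln\frac{4\chi\zeta D_0\|\nabla f_0\|}{\sigma\eta}+j\Big(1+2\ln\frac\zeta\sigma\Big).
$$

*Proof.* Put $a:=D_0/\sigma$ and $c:=9\chi$, so that $1+c\le10\chi$. By (A.1) and Lemma 2.2, with the stated probability $\|R_ju\|\ge\sigma$ for all $u\in T_c$. We work on this event and follow the run until it first computes a value at most $\bar f+\eta$. Before then, the accepted iterates form a chain.

*Step 1: size of the accepted iterates.* If level $i$ is eligible at $x=x_0+P_iy$, then convexity gives
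$$
f(x)-\bar f\le\langle\nabla f(x),x-\bar x\rangle\le\langle R_i\nabla f(x),y\rangle+a\|R_i\nabla f(x)\| . \tag{4.1}
$$
By (2.2), this applies at both ends of every accepted step. Hence (2.3) holds with $z=0$ and $m=0$, and Lemma 2.5 gives $\|y_k\|\le3\chi a$.

*Step 2: level $j$ is never left.* Suppose that level $j$ is entered at the iterate $x_m$. Since $T_0\subseteq T_c$, Lemma 2.4 provides a vector $z$ with $\|z\|\le a$ and $x_0+P_jz\in\mathcal K$.

Let $x=x_0+P_jy$ be either $x_m$ or a point computed at level $j$ with $f(x)>\bar f+\eta$. Together with the accepted iterates before it, $x$ forms a chain. As in (2.6), condition (2.3) holds from index $m$ on, for this $z$ and with $0$ in place of $a$. Lemma 2.5 yields
$$
\|y\|\le\|z\|+2\|y_m-z\|\le(3+6\chi)a\le cD_0/\sigma .
$$
By Lemma 2.3, level $j$ is eligible at $x$. So neither step 1 nor step 3 increases the level.

*Step 3: counting.* Put $\rho:=4\chi a$. By (4.1) and Step 1, every accepted step satisfies $\Delta_k\le\rho\|g_k\|$ and $\Delta_{k+1}\le\rho\|g_k^+\|$. So Lemma 2.6 applies with $\omega=\zeta$. For $N\ge1$, its sum equals
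$$
\ln\frac{\|g_0\|}{\|g_{N-1}^+\|}+\sum_{k=1}^{N-1}\ln\frac{\|g_k\|}{\|g_{k-1}^+\|}.
$$
The first term is at most $\ln(\zeta\rho\|\nabla f_0\|/\eta)$. A term of the second sum vanishes unless the level has changed, which happens at most $j-1$ times. Such a term is at most $\ln(\zeta/\sigma)$, because $\|g_k\|\le\zeta\|\nabla f_k\|$ and $\|g_{k-1}^+\|\ge\sigma\|\nabla f_k\|$. Adding the final step and at most $j-1$ rejected steps gives the bound. $\square$

We can compare Algorithm 2 with an oracle that knows both $f$ and $G$. Let $d_{\mathrm{opt}}$ be the least number of leading rows of $G$ whose span meets $\mathcal K-x_0$. No method that moves only along fewer leading rows can attain the value $\bar f$.

**Corollary 4.2.** *In Theorem 4.1, suppose also that $n_1=1$ and $n_{i+1}\le2n_i$ for all $i<\ell$. With probability at least $1-2e^{-t^2/2}$, Algorithm 2 computes a value at most $\bar f+\eta$ using only levels of dimension*
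$$
\mathcal O\big(\chi^2(d_{\mathrm{opt}}+t^2)+\sigma^2n\big),
$$
*with an absolute constant.*

*Proof.* By the minimality of $j$, we have $n_j\le2(10\chi w+\sigma\sqrt n+t+1)^2$. It remains to show that $w\le\sqrt{d_{\mathrm{opt}}}+t+1$ with probability at least $1-e^{-t^2/2}$. If $w<t+2$, this follows from $d_{\mathrm{opt}}\ge1$. Otherwise apply Theorem 2.7(b) to the first $\lfloor(w-t-1)^2\rfloor$ rows. $\square$

## 5. Conclusions

For Gaussian restriction operators and $\sigma^2n$ small compared with the critical dimension, the classical level-selection test keeps a coarse space essentially as long as that space is useful. This holds for every convex objective with Lipschitz Hessian, regardless of conditioning. The required dimension is at most the largest pointwise effective dimension of the Hessian, up to lower-order terms. Row-nested operators let the test find a suitable dimension during the run.

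The results have three limits. We have not shown that the overestimate $\beta\ge2\chi$, or the logarithmic factor in Corollary 4.2, is necessary. Theorem 4.1 concerns the ascending variant, and the corresponding statement for the lowest-eligible-level rule remains open. Finally, the results do not extend to random coordinate restrictions without further assumptions. If $f$ depends on a single coordinate, then $w\le1$, yet a random set of $d$ coordinates misses that coordinate with probability $1-d/n$.

## Appendix A. Background and auxiliary proofs

The following bounds combine Gordon's comparison inequality [8, 9] with Gaussian concentration [2].

**Proposition A.1.** *Let $G\in\mathbb R^{d\times n}$ have independent standard normal entries, let $U$ be a nonempty compact subset of the unit sphere of $\mathbb R^n$, and let $t>0$. Each of the following inequalities holds with probability at least $1-e^{-t^2/2}$:*
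$$
\min_{u\in U}\|Gu\|\ge\sqrt d-1-\mathsf w(U)-t, \tag{A.1}
$$
$$
\min_{\|y\|=1}\max_{u\in U}\langle y,Gu\rangle\ge\mathsf w(U)-\sqrt d-t, \tag{A.2}
$$
$$
\|G\|\le\sqrt n+\sqrt d+t. \tag{A.3}
$$

We also use two facts from [2].

- The Gaussian Poincaré inequality states that $\operatorname{Var}h(\xi)\le\mathbb E\|\nabla h(\xi)\|^2$ for locally Lipschitz $h$. In particular, a standard normal vector in $\mathbb R^m$ has expected norm at least $\sqrt{m-1}$.
- Cantelli's inequality states that $\mathbb P(X-\mathbb EX\ge\lambda)\le\operatorname{Var}X/(\operatorname{Var}X+\lambda^2)$ for $\lambda>0$.

### A.1. Proof of Lemma 2.1

Let $B:=R\nabla^2f(x_k)P\succeq0$. By (2.1), $g_k+Bs_k=-\alpha_ks_k$ and $\|s_k\|\le\|g_k\|/\alpha_k$. Hence $\omega^3L\|s_k\|\le2\alpha_k/\beta$. Taylor's formula for the gradient gives
$$
\|g_k^++\alpha_ks_k\|=\|g_k^+-g_k-Bs_k\|\le\frac{\omega^3L}{2}\|s_k\|^2\le\frac{\alpha_k\|s_k\|}{\beta}.
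$$
In particular, $\|g_k^+\|\le2\alpha_k\|s_k\|$. Taylor's formula for $f$ gives
$$
-\delta_k\le\langle g_k,s_k\rangle+\frac12\langle Bs_k,s_k\rangle+\frac{\omega^3L}{6}\|s_k\|^3\le-\alpha_k\|s_k\|^2+\frac{\alpha_k}{3\beta}\|s_k\|^2\le-\frac{\alpha_k}{2}\|s_k\|^2 .
$$
The two estimates together prove the lemma. $\square$
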